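\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cmt}[1]{\medskip\noindent$\bullet$ \textit{Comment #1:}}

\begin{document}

\title{A smaller variance factor in Talagrand's inequality for i.i.d.\ samples, with applications to heavy tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For i.i.d.\ samples we replace the variance factor $V$ in Talagrand's inequality for bounded empirical processes by a quantity $\Sigma^2\leq V$, which can stay bounded while $V\to\infty$. For classes of sets, $\Sigma^2$ is equivalent to the largest variance of the supremum over a thinned sample. We deduce that convex Lipschitz functions of i.i.d.\ sums in a Banach space of type 2 satisfy two-sided, dimension free Bernstein and Fuk--Nagaev inequalities about the median, with the weak variance. For independent coordinates with quantile functions of power type $q>2$ we prove an analogous bound without convexity, which contains two estimates of Fresen. The main tool is a decoupling inequality for adapted sums with increasing weights and nested supports, valid in every unconditional norm.
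\end{abstract}

\tableofcontents

\section{Results}

For a linear function of independent random variables, the sub-Gaussian part of a deviation inequality is governed by the variance. For nonlinear functions the known inequalities use something larger. In Fresen's dimension free bounds for heavy tailed coordinates \cite{Fr} it is $\sum_i\sup|\partial_if|^2$. In Talagrand's inequality \cite{Tal} it is the expected supremum of a sum of squares. We introduce a smaller factor, first for empirical processes and then for coordinates with power tails.

Let $\xi_1,\dots,\xi_n$ be i.i.d.\ with values in a measurable space $T$. Let $\A$ be a countable, pointwise bounded class of measurable functions $T\to\R$, let $\psi:\A\to\R$ be bounded below, and set
\begin{equation}\label{Z}
Z=\sup_{a\in\A}\Big\{\sum_{i=1}^na(\xi_i)-\psi(a)\Big\}.
\end{equation}
If $T$ is a separable Banach space and $f:T\to\R$ is convex and $1$-Lipschitz, then $f(\xi_1+\dots+\xi_n)$ has this form, with $\A$ contained in the dual unit ball. The weak and strong variances are
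\[
\sigma^2=\sup_{a\in\A}\E\sum_{i=1}^na(\xi_i)^2,\qquad V=\E\sup_{a\in\A}\sum_{i=1}^na(\xi_i)^2 .
\]
We define
\begin{equation}\label{Sigma}
\Sigma=\sup_h\ \E\sup_{a\in\A}\sum_{i=1}^nh_i|a(\xi_i)|,
\end{equation}
where $h$ ranges over non-negative multipliers such that the pairs $(\xi_i,h_i)$ are i.i.d.\ and $\E\sum_ih_i^2\leq1$. If the $h_i$ were allowed to depend on the whole sample, the supremum would equal $\sqrt V$. Taking $h_i$ proportional to $|a(\xi_i)|$ shows that it is at least $\sigma$. Thus
\[
\sigma^2\leq\Sigma^2\leq V .
\]

\subsection{Bounded summands}

\begin{theorem}\label{main}
Suppose that $|a|\leq b$ for all $a\in\A$. Then $\Var Z\leq C\Sigma^2$, and for all $t>0$,
\[
\PP\left\{|Z-\M Z|>C\left(t\Sigma+t^2b\right)\right\}\leq Ce^{-t^2/2}.
\]
\end{theorem}

\begin{theorem}\label{sets}
Suppose that $\A$ consists of indicator functions. Let
\[
v=\sup_\theta\ \Var\Big(\sup_{a\in\A}\sum_{i=1}^n\theta_ia(\xi_i)\Big),
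\]
where $\theta$ ranges over $\{0,1\}$-valued multipliers such that the pairs $(\xi_i,\theta_i)$ are i.i.d. Then $c\Sigma^2\leq v\leq C\Sigma^2$.
\end{theorem}

\textbf{Comments for Theorems \ref{main} and \ref{sets}}

\cmt{1} For $\psi=0$, Talagrand's inequality \cite{Tal} gives the bound of Theorem \ref{main} with $\sqrt V$ in place of $\Sigma$. The versions of Bousquet \cite{Bou} and Klein and Rio \cite{KR} for centered classes have good numerical constants and use $\sigma^2+2b\,\E Z$, which is at least $cV$ when $\A=-\A$. The results of \cite{Tal,KR} also allow different distributions for the $\xi_i$. Our proof does not.

\cmt{2} For a Vapnik--Chervonenkis class of sets of dimension $d\geq1$, inequality (\ref{type bound}) below gives $\Sigma\leq\sigma+C\sqrt d$. Hence
\[
\Var Z\leq C(\sigma^2+d)
\]
for every distribution, sample size and penalty $\psi$. This cannot be obtained by estimating $V$. For $n$ disjoint sets of probability $1/n$ we have $\sigma=d=1$, whereas $V$ is the expected maximal load of $n$ balls in $n$ boxes, which has order $\log n/\log\log n$.

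\cmt{3} Thinning the sample does not increase $\sigma$, $\Sigma$ or $V$. Theorem \ref{sets} says that for classes of sets, $\Sigma^2$ is the smallest variance bound with this monotonicity property, up to a constant. We do not claim the same for all real valued classes.

\subsection{Weibull and power tails under a type 2 condition}

Fix a measurable envelope $A:T\to[0,\infty)$, so that $|a|\leq A$ for all $a\in\A$. Let $\tau$ be the least constant such that for all finite sequences $x_i\in T$ and $c_i\in\R$,
\[
\E\sup_{a\in\A}\Big|\sum_i\varepsilon_ic_ia(x_i)\Big|\leq\tau\Big(\sum_ic_i^2A(x_i)^2\Big)^{1/2},
\]
where the $\varepsilon_i$ are independent random signs. If $\A$ lies in the dual ball of a Banach space and $A$ is the norm, then $\tau$ is at most the type 2 constant of the space. By Dudley's bound, $\tau$ is finite for every class with a finite uniform entropy integral, and $\tau\leq C\sqrt d$ for the classes in Comment 2 above, with $A=1$ (see \cite{VW}).

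\begin{theorem}\label{type2}
Suppose that $\tau<\infty$. Then $\PP\{|Z-\M Z|>u(t)\}\leq Ce^{-t^2/2}$ for all $t>0$ in each of the following cases.
\begin{enumerate}
\item[(i)] $A(\xi_1)\leq b$ almost surely, and $u(t)=C\left(t\sigma+(\tau t+t^2)b\right)$.
\item[(ii)] $0<q\leq1$, $\PP\{A(\xi_1)>x\}\leq2e^{-x^q}$ for all $x>0$, and
\[
u(t)=C_q\left(t\sigma+(\tau t+t^2)(\log en)^{1/q}+t^{2/q}\right).
\]
\item[(iii)] $2<q<\infty$, $\PP\{A(\xi_1)>x\}\leq x^{-q}$ for all $x>0$, and
\[
u(t)=C_q\left(t\sigma+\big(\tau t+e^{t^2/(2q)}\big)n^{1/q}\right).
\]
\end{enumerate}
\end{theorem}

\textbf{Comments for Theorem \ref{type2}}

\cmt{1} Let $S=\sum\xi_i$ be a centered sum in a Hilbert space, so that $\sigma^2$ is the operator norm of its covariance. In case (iii), every convex $1$-Lipschitz $f$ satisfies
\[
\PP\{|f(S)-\M f(S)|>x\}\leq C\exp\left(-c_qx^2/\sigma^2\right)+C_qnx^{-q},\qquad x>0.
\]
This has the form of the Fuk--Nagaev inequality for real sums.

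\cmt{2} The inequalities of Einmahl and Li \cite{EL} and Adamczak \cite{Ad} also use the weak variance, and need no type condition. However, they bound deviations beyond $(1\pm\eta)\E Z$, and $\eta\,\E Z$ may be far larger than the fluctuations of $Z$. In a Hilbert space one can instead bound $V$ by Rudelson's method \cite{Ru}, at the cost of a logarithm. The balls and boxes example, placed in $\ell_2^n$, shows that an unbounded loss is unavoidable on that route. For $\ell_p$ norms of infinitely divisible vectors with independent coordinates, dimension free bounds were proved in \cite{HMR}.

\cmt{3} A type condition is needed. Let $1<p<2$, and let $\xi_1\in\ell_p^N$ be zero with probability $1/2$ and a uniformly chosen basis vector otherwise. Then $b=1$ and $\sigma^2=\frac n2N^{2/p-2}\to0$ as $N\to\infty$. Meanwhile $\|\sum\xi_i\|_p^p$ tends in law to a binomial variable, so the norm has fluctuations of order $n^{1/p-1/2}$. By the Maurey--Pisier theorem \cite{MP}, a Banach space in which (i) holds with some finite constant in place of $\tau$ therefore has type $p$ for every $p<2$.

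\subsection{Power tails without convexity}

We now take the setting and notation of \cite{Fr}. The local Lipschitz constant of $g$ at $s$ is $Lip(g,s)$, and for differentiable $f:\R^n\to\R$,
\[
Lip_p(f)=\sup_x|\nabla f(x)|_p,\qquad Lip_p^\sharp(f)=\Big(\sum_{i=1}^n\sup_x|\partial_if(x)|^p\Big)^{1/p}.
\]
Let $W_1,\dots,W_n$ be independent with $\PP\{W_i>x\}=x^{-q}$ for $x\geq1$. The analogue of (\ref{Sigma}) is
\[
\Sigma(f)=\sup_h\ \E\sup_{x\in\R^n}\sum_{i=1}^nh_iW_i|\partial_if(x)|,
\]
where $h_i\geq0$, the pairs $(W_i,h_i)$ are independent, and $\E\sum_ih_i^2\leq1$.

\begin{theorem}\label{power}
Let $2<q<\infty$. Let $X_1,\dots,X_n$ be independent real random variables whose quantile functions satisfy
\[
Lip(F_i^{-1},s)\leq\min\{s,1-s\}^{-1-1/q},\qquad 0<s<1.
\]
Let $f:\R^n\to\R$ be differentiable with bounded gradient. Then for all $t>0$,
\[
\PP\left\{|f(X)-\M f(X)|>C_q\left(t\,\Sigma(f)+e^{t^2/(2q)}Lip_q^\sharp(f)\right)\right\}\leq Ce^{-t^2/2}.
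\]
\end{theorem}

\textbf{Comments for Theorem \ref{power}}

\cmt{1} Under the same hypothesis, \cite[Theorem 2]{Fr} gives the deviations
\[
C_qt\left(Lip_2^\sharp(f)+e^{t^2/(2q)}Lip_q^\sharp(f)\right),\qquad C_{p,q}\,t\,Lip_p(f)\left(n^{1/2-1/p}+n^{1/q}e^{t^2/(2q)}\right),
\]
the second for $p>2q/(q-2)$. Theorem \ref{power} implies both, without the factor $t$ in the last terms. Indeed, by the Cauchy--Schwarz inequality,
\begin{equation}\label{CS}
\Sigma(f)^2\leq\E\sup_x\sum_iW_i^2\,\partial_if(x)^2 .
\end{equation}
The right side is at most $C_qLip_2^\sharp(f)^2$, and by H\"older's inequality it is at most $C_{p,q}n^{1-2/p}Lip_p(f)^2$. Also $Lip_q^\sharp(f)\leq n^{1/q}Lip_p(f)$.

\cmt{2} If $Lip_2(f)\leq1$, then (\ref{CS}) gives $\Sigma(f)\leq C_qn^{1/q}$, so a deviation of size $xn^{1/q}$ has probability at most $C_qx^{-q}$. For $q>2$ this is the bound of Barthe, Cattiaux and Roberto \cite{BCR} without its logarithm. It also implies the order $n^{2/q}$ for the variance found by Feng \cite{Fe}.

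\bigskip

\underline{Notation and conventions}

$\M$ is any median. The letters $C,c$ stand for positive universal constants that may change from line to line, and subscripts show dependence on parameters. In Section 2, $I$ is a finite set and $|x|=\sum_{z\in I}|x(z)|$ for $x\in\R^I$. Products and inequalities of vectors are taken coordinatewise. A seminorm is unconditional if it depends only on the absolute values of the coordinates. Probability spaces are standard and are enlarged when necessary.

Suppose that $\PP\{|Z-M|>u\}\leq\epsilon$ for some number $M$, and let $Z'$ be an independent copy of $Z$. Then $\PP\{|Z-Z'|>2u\}\leq2\epsilon$, and so $\PP\{|Z-\M Z|>2u\}\leq4\epsilon$. We may therefore center at any convenient point, and pass to limits in distribution through $Z-Z'$.

\section{Proofs}

\subsection{Outline of the method}

Both settings reduce to a function of independent variables, each switched on by a Bernoulli variable $\delta(z)$. We reveal these variables one at a time and bound the entropy of an exponential tilt by the chain rule. The bound involves $\E\|h\delta\|$ for a predictable weight $h$, whereas $\Sigma$ controls only weights chosen in advance. For general norms, predictable weights cannot be decoupled (see \cite{CV}).

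We are free, however, to choose the order of revealing, as in the decision tree arguments of \cite{OSSS}. We always reveal the coordinate whose current influence is \emph{smallest}. The weights can then be taken to increase with time. Proposition \ref{decoupling} shows that such weights can be decoupled in every unconditional norm. The reason is that late points are few, so they carry little information about early points. A transport argument in the manner of Marton \cite{Ma} removes the dependence by changing a small fraction of the early points. The changed points are handled by Lemma \ref{sparse}, which adapts the pinning argument of Montanari \cite{Mo} and Raghavendra and Tan \cite{RT}.

\subsection{Tools and small lemmas}

For $\rho\in[0,\infty)^I$, let $\Pi(\rho)$ be the law of a vector with independent Poisson coordinates and mean $\rho$. Write $D(\cdot\,|\,\cdot)$ for relative entropy and
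\[
H(\rho|\kappa)=D\big(\Pi(\rho)\,|\,\Pi(\kappa)\big)=\sum_z\Big(\rho(z)\log\frac{\rho(z)}{\kappa(z)}-\rho(z)+\kappa(z)\Big).
\]
Each summand is non-negative. If a law $Q$ on $\mathbb{Z}_+^I$ has mean $\rho$, then
\begin{equation}\label{pyth}
D\big(Q\,|\,\Pi(\kappa)\big)=D\big(Q\,|\,\Pi(\rho)\big)+H(\rho|\kappa).
\end{equation}
The following is Wu's logarithmic Sobolev inequality, written for the density $dQ/d\Pi(\rho)$.

\begin{proposition}[Wu \cite{Wu}]\label{wu}
Let $Q\ll\Pi(\rho)$, and suppose that $Q(r)=0$ implies $Q(r+e_z)=0$ for all $z$. Put $\gamma_r(z)=(r(z)+1)Q(r+e_z)/Q(r)$ when $Q(r)>0$. Then
\[
D\big(Q\,|\,\Pi(\rho)\big)\leq\sum_rQ(r)H(\gamma_r|\rho).
\]
\end{proposition}

We also use Herbst's argument. If the tilt of a law by $e^{sF}$ has relative entropy at most $vs^2$ for $|s|\leq s_0$, then $\log\E e^{s(F-\E F)}\leq vs^2$ in the same range. The next lemma is a standard consequence (compare \cite{MSWW}).

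\begin{lemma}\label{transport}
Let $w\in(0,w_0]^I$, $v=\sum_zw(z)^2\rho(z)$ and $\Delta=D(Q|\Pi(\rho))<\infty$. There is a coupling of $R\sim Q$ and $N\sim\Pi(\rho)$ with
\[
\E|w(R-N)|\leq2\sqrt{v\Delta}+w_0\Delta .
\]
\end{lemma}

\begin{proof}
Let $F$ be $1$-Lipschitz for the metric $|w(x-y)|$, and let $|s|\leq1/w_0$. Since $xe^x-e^x+1\leq x^2$ for $|x|\leq1$, Proposition \ref{wu} bounds the entropy of the tilt of $\Pi(\rho)$ by $e^{sF}$ by $vs^2$. Herbst's argument and the variational formula for entropy give $\E F(R)-\E F(N)\leq vs+\Delta/s$ for $0<s\leq1/w_0$. Optimize in $s$ and apply Kantorovich duality.
\end{proof}

The bound is concave in $(v,\Delta)$. When we apply it conditionally, we may therefore replace $v$ and $\Delta$ by their expectations.

\begin{lemma}\label{jumps}
Let $A_i\geq0$ be independent, with $\PP\{A_i>x\}\leq2(b_i/x)^q$ for all $x>0$, and let $\Lambda^q=\sum b_i^q$. Then for all $u>0$,
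\[
\PP\Big\{\sum_iA_i1_{\{A_i>\Lambda\}}>u\Lambda\Big\}\leq C_qu^{-q}.
\]
\end{lemma}

\begin{proof}
Let $k_i$ be the number of $j\neq i$ with $A_j>\Lambda$. It is independent of $A_i$, and $\E e^{k_i}\leq e^{2(e-1)}$. On the event in question, $A_i>u\Lambda/(1+k_i)$ for some $i$. The probability of this is at most $\sum_i2b_i^q(u\Lambda)^{-q}\,\E(1+k_i)^q$.
\end{proof}

\subsection{Domination by Poisson vectors}

For non-negative integrable random vectors, write $R\preceq Y$ if they can be coupled so that $R\leq\E(Y|R)$. It is enough that $R\leq\E(Y|\G)$ for some $\sigma$-field $\G$ with respect to which $R$ is measurable. The relation depends only on the two laws, and it is transitive. It implies $\E\|R\|\leq\E\|Y\|$ for every unconditional seminorm.

If $0\leq m\leq p\leq1$ and $p>0$, a Poisson variable of mean $m$ is non-zero with probability at most $p$. It can therefore be written as
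\begin{equation}\label{factor}
\delta M,\qquad\text{where }\ \E M=m/p,\quad\E M^2\leq2m/p,
\end{equation}
and $\delta$ is a Bernoulli variable of mean $p$, independent of $M\geq0$. Taking $m=p$ shows that a vector of independent Bernoulli variables with mean $\lambda$ is $\preceq\Pi(\lambda)$.

A \emph{design} over $\lambda\in[0,\infty)^I$ is a random sequence $m=(m_j)_{j\geq0}$ of vectors with $0\leq m_j\leq\lambda$. A \emph{sample} of $m$ is a sequence $N=(N_j)$ whose terms, given $m$, are independent with laws $\Pi(m_j)$. We put
\[
Y(m)=\sum_{j\geq0}2^jN_j,\qquad c_J(m)=\E\sum_{j\geq0}4^j\,2^{(j-J)_+/2}\,|m_j| ,
\]
and call $c_J(m)$ the \emph{cost}. The extra factor for $j>J$ will keep large weights rare in the induction of Section \ref{sec dec}. Shifting all indices up by $s$ multiplies $Y(m)$ by $2^s$ and multiplies $c_J(m)$ by at most $2^{5s/2}$.

\begin{lemma}\label{mix}
Let $R^0,R^1,\dots$ have any joint law, with $R^i\preceq Y(m^i)$ for designs $m^i$ over $\lambda$. Let $s_i$ be positive integers with $p=\sum_{i\geq1}2^{-s_i}<1$. Then there is a design $m$ over $\lambda$ with
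\[
\sum_{i\geq0}R^i\preceq\frac{Y(m)}{1-p},\qquad c_J(m)\leq c_J(m^0)+\sum_{i\geq1}2^{3s_i/2}c_J(m^i).
\]
\end{lemma}

\begin{proof}
Realize the couplings independently given $(R^i)_{i\geq0}$. Independently of everything, take $m$ to be $m^0$ with probability $1-p$, and $m^i$ shifted by $s_i$ with probability $2^{-s_i}$. Use the corresponding sample. Averaging over this choice gives $(1-p)Y(m^0)+\sum_{i\geq1}Y(m^i)$, and both claims follow.
\end{proof}

Given an unconditional seminorm on $\R^I$ and $\lambda\in(0,1]^I$, let $\delta$ have independent Bernoulli coordinates with mean $\lambda$, and set
\[
\Sigma_\lambda=\sup\Big\{\E\|h\delta\|:\ h\in[0,\infty)^I,\ \sum_z\lambda(z)h(z)^2\leq1\Big\}.
\]

\begin{lemma}\label{norm}
Every design $m$ over $\lambda\in(0,1]^I$ satisfies $\E\|Y(m)\|\leq\Sigma_\lambda\sqrt{6c_J(m)}$.
\end{lemma}

\begin{proof}
By conditioning we may assume that $m$ is not random. Write $N_j=\delta_jM_j$ as in (\ref{factor}), where the $\delta_j$ are independent copies of $\delta$, and put $h=\sum_j2^jM_j$. Given the $M_j$, the coordinate $Y(m)(z)$ is $h(z)$ times a convex combination of copies of $\delta(z)$. Jensen's inequality, applied one coordinate at a time, gives $\E\|Y(m)\|\leq\E\|h\delta\|$ with $\delta$ independent of $h$. With $x_j=m_j(z)/\lambda(z)\leq1$,
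\[
\E h(z)^2\leq2\sum_j4^jx_j+\Big(\sum_j2^jx_j\Big)^2\leq6\sum_j4^jx_j .
\]
Now apply the definition of $\Sigma_\lambda$ conditionally on $h$.
\end{proof}

The next lemma says that a small part of a Poisson sample has small cost, however it is selected.

\begin{lemma}\label{sparse}
Let $\lambda\in[0,\infty)^I$ and $N\sim\Pi(\lambda)$. Let $R$ be an integer valued random vector with $0\leq R\leq N$. Then there is a design $m$ over $\lambda$ with
\[
R\preceq Y(m),\qquad c_0(m)\leq C\,(\E|R|)^{1/4}|\lambda|^{3/4}.
\]
\end{lemma}

\begin{proof}
Let $\beta_0$ be a small universal constant. If $\E|R|\geq\beta_0|\lambda|$, take $m_0=\lambda$ and $m_j=0$ for $j\geq1$. In the remaining case we use the following claim.

\emph{If $\E|R|\leq\beta|\lambda|$ with $0<\beta\leq\beta_0$, then there are an integer valued vector $0\leq R^*\leq R$ and a design $m$ over $\lambda$ such that}
\begin{equation}\label{claim}
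R-\E(R^*|R)\preceq Y(m),\qquad\E|R^*|\leq0.9\beta|\lambda|,\qquad c_0(m)\leq3\beta^{1/4}|\lambda|.
\end{equation}

To deduce the lemma, start with $R^{(1)}=R$ and $\beta=\E|R|/|\lambda|$, and form the Markov chain $R^{(i+1)}=(R^{(i)})^*$. Then $R$ is the conditional expectation, given $R$, of
\[
\sum_{i\geq1}\left(R^{(i)}-\E(R^{(i+1)}|R^{(i)})\right).
\]
The $i$th term is dominated by a design of cost at most $3(0.9^{i-1}\beta)^{1/4}|\lambda|$. Apply Lemma \ref{mix} with $R^0=0$ and $4i^2\leq2^{s_i}<8i^2$. The resulting series of costs is at most $C\beta^{1/4}|\lambda|$, and a shift by one absorbs the factor $(1-p)^{-1}\leq2$.

We now prove (\ref{claim}). Put $\ell=\log(1/\beta)$, choose $L=2^l\in[\beta^{-1/2},2\beta^{-1/2})$, and put $\kappa=\beta\lambda/L$. Split $R=R_1+\dots+R_L$ by sending each unit of $R$ independently to a uniformly chosen part. Since
\[
\PP\{R=r\}\leq\PP\{N\geq r\}\leq\prod_z\frac{\lambda(z)^{r(z)}}{r(z)!},
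\]
the law of $R$ has density at most $\beta^{-|r|}e^{\beta|\lambda|}$ with respect to $\Pi(\beta\lambda)$. Splitting $\Pi(\beta\lambda)$ in the same way gives $\Pi(\kappa)^{\otimes L}$. Hence the entropy of $(R_1,\dots,R_L)$ relative to $\Pi(\kappa)^{\otimes L}$ is at most $L|\kappa|(\ell+1)$.

Let $Q_k$ be the conditional law of $R_k$ given $R_1,\dots,R_{k-1}$. Let $\rho_k$ be its mean, and put $\Phi_k=\E H(\rho_k|\kappa)$. By the chain rule and (\ref{pyth}),
\[
\sum_{k=1}^L\Phi_k\leq L|\kappa|(\ell+1).
\]
By exchangeability, $\rho_k=\E(R_L|R_1,\dots,R_{k-1})$. So $(\rho_k)$ is a martingale, $\E|\rho_k|\leq|\kappa|$, and
\[
\Phi_{k+1}-\Phi_k=\E H(\rho_{k+1}|\rho_k)\geq0 .
\]
It follows that $\Phi_{L/16+1}\leq\frac{16}{15}|\kappa|(\ell+1)$. We may thus fix $k\leq L/16$ with
\begin{equation}\label{choice}
\Phi_k\leq\tfrac{16}{15}|\kappa|(\ell+1),\qquad\E H(\rho_{k+1}|\rho_k)\leq18|\kappa|(\ell+1)/L .
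\end{equation}

Given $R$ and $R_1,\dots,R_{k-1}$, the vector $R_k$ is a binomial thinning of $R'=R_k+\dots+R_L$ with probability $1/(L-k+1)$. Comparing consecutive binomial probabilities and then averaging over $R$, we get
\[
(r(z)+1)Q_k(r+e_z)=\E\Big(1_{\{R_k=r\}}\frac{R'(z)-r(z)}{L-k}\ \Big|\ R_1,\dots,R_{k-1}\Big).
\]
The right side is $Q_k(r)$ times the value of $\rho_{k+1}(z)$ on $\{R_k=r\}$. Proposition \ref{wu} therefore gives
\[
\E D\big(Q_k\,|\,\Pi(\rho_k)\big)\leq\E H(\rho_{k+1}|\rho_k).
\]
Note that $(\ell+1)/L\to0$ as $\beta\to0$. By (\ref{choice}) and Lemma \ref{transport}, we can couple $R_k$ with a vector $\tilde N$ of conditional law $\Pi(\rho_k)$ so that $\E|R_k-\tilde N|\leq0.1|\kappa|$.

Thin $\tilde N$ to a vector $N'$ of conditional law $\Pi(\min\{\rho_k,\lambda\})$. Wherever $\rho_k(z)>\lambda(z)$ we have $\log(\rho_k(z)/\kappa(z))\geq3\ell/2$. So, for $\beta_0$ small,
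\[
\E|\tilde N-N'|=\E|(\rho_k-\lambda)_+|\leq\frac{\Phi_k}{3\ell/2-1}\leq0.8|\kappa| .
\]
Set $\bar R=L\,\E((R_k-N')_+|R)$. Since $R=L\,\E(R_k|R)$,
\[
0\leq\bar R\leq R,\qquad R-\bar R\leq\E(LN'|R),\qquad\E|\bar R|\leq0.9L|\kappa|=0.9\beta|\lambda| .
\]
Let $R^*$ be an unbiased random rounding of $\bar R$ to adjacent integers. Let $m$ be the design whose only non-zero term is $m_l=\min\{\rho_k,\lambda\}$. Then $Y(m)=LN'$ and $c_0(m)\leq L^{5/2}|\kappa|\leq3\beta^{1/4}|\lambda|$. This proves (\ref{claim}).
\end{proof}

\subsection{Decoupling for increasing weights}\label{sec dec}

\begin{proposition}\label{decoupling}
Let $\lambda\in(0,1]^I$ and let $(\F_j)_{j=0}^J$ be a filtration. Let $\lambda\geq\lambda_0\geq\lambda_1\geq\dots\geq\lambda_{J-1}\geq0$ and $R_0,\dots,R_{J-1}\geq0$ be random vectors. Suppose that $\lambda_j$ is $\F_j$-measurable, that $R_j$ is $\F_{j+1}$-measurable, and that $R_j\preceq\Pi(\lambda_j)$ conditionally on $\F_j$. Then for every unconditional seminorm,
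\[
\E\Big\|\sum_{j<J}2^jR_j\Big\|\leq C\,\Sigma_\lambda\sqrt S,\qquad\text{where }\ S=\E\sum_{j<J}4^j|\lambda_j| .
\]
\end{proposition}

\begin{proof}
By conditioning on $\F_0$ we may assume that $\lambda_0$ is not random. Let $K(J)=K_0\exp(-K_1J^{-1/10})$, with universal constants $K_0,K_1$ to be chosen so that $K(1)\geq1$. We prove by induction on $J$ that there is a design $m$ over $\lambda_0$ with
\begin{equation}\label{induction}
\sum_{j<J}2^jR_j\preceq K(J)\,Y(m),\qquad c_J(m)\leq K(J)\,S .
\end{equation}
The proposition then follows from Lemma \ref{norm}.

Each $2^jR_j$ is dominated by the design whose only non-zero term is $m_j=\lambda_j$. This design has cost $4^j\E|\lambda_j|$. By Lemma \ref{mix}, (\ref{induction}) therefore holds with a constant depending only on $J$. So we may assume that $J$ exceeds a large universal constant $J_0$. Put $B=K(2J/3)$ and $d=\lceil J^{1/10}\rceil$.

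\smallskip
\emph{Step 1: cutting the sum.} By the pigeonhole principle, there are integers $k$ and $l=k+2d$ in $[J/3,2J/3]$ with
\begin{equation}\label{buffer}
\sum_{k\leq j<l}4^j\E|\lambda_j|\leq CdS/J .
\end{equation}
Let $R'=\sum_{j<k}2^jR_j$ and $R''=\sum_{j\geq l}2^jR_j$. Apply the induction hypothesis to $R'$. Apply it also to $2^{-l}R''$, conditionally on $\F_l$, and shift the resulting design by $l$. Since $\lambda_l\leq\lambda_0$, we obtain designs $m',m''$ over $\lambda_0$ such that $m_j''=0$ for $j<l$ and
\begin{equation}\label{two costs}
c_k(m')+c_J(m'')\leq BS .
\end{equation}
Here $R'\preceq BY(m')$, and $R''\preceq BY(m'')$ conditionally on $\F_l$.

Generate $m'$ and its sample $N'$ from their conditional law given $R'$. Generate $m''$ and its sample $N''$ from their conditional law given $(\F_l,R'')$. Use independent randomness in the two cases. Then
\begin{equation}\label{two stage}
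R'+R''\leq B\,\E\big(Y(m')+Y(m'')\,\big|\,\F_J\big).
\end{equation}
Since $R'$ is $\F_l$-measurable, the pairs $(m',N')$ and $(m'',N'')$ are independent given $\F_l$. So the law of $N''$ given $(m',N',m'')$ is $\bigotimes_j\Pi(m_j'')$. However, $m''$ may depend on $N'$. The next two steps remove this dependence.

\smallskip
\emph{Step 2: the second sample carries little information.} Let $m^-$ and $N^-$ be the parts of $m'$ and $N'$ with $j<k+d$. Let $m^+$ be the remaining part of $m'$. Since $J\geq k+d$,
\begin{equation}\label{high}
c_J(m^+)\leq2^{-d/2}c_k(m')\leq2^{-d/2}BS .
\end{equation}
Let $\Delta$ be the mutual information of $N^-$ and $N''$ given $m'$. It is at most the expected entropy of the law of $N''$ given $(m',N^-)$ relative to any fixed law. We take the fixed law to be $\bigotimes_{j\geq l}\Pi(4^{-j}\lambda_0)$. By convexity of relative entropy, and since $m_j''\leq\lambda_0$,
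\[
\Delta\leq\E\sum_{j\geq l}H(m_j''\,|\,4^{-j}\lambda_0)\leq\sum_{j\geq l}\left(j\log4\cdot\E|m_j''|+4^{-j}|\lambda_0|\right)\leq CJ4^{-l}BS .
\]
The last step uses (\ref{two costs}) and $|\lambda_0|\leq S$.

\smallskip
\emph{Step 3: making the samples independent.} By the symmetry of mutual information, $\Delta$ is also the expected entropy of the law of $N^-$ given $(m',N'')$ relative to $\bigotimes_{j<k+d}\Pi(m_j')$. Apply Lemma \ref{transport} conditionally on $(m',N'')$, with weight $2^j$ on the coordinates of $N_j'$. This produces $\tilde N=(\tilde N_j)_{j<k+d}$, whose law given $(m',N'')$ is $\bigotimes_{j<k+d}\Pi(m_j')$, such that
\[
\E\sum_{j<k+d}2^j|N_j'-\tilde N_j|\leq2\sqrt{BS\Delta}+2^{k+d}\Delta\leq CJ2^{-l}BS .
\]
In particular, for $j<k+d$ the vector $G_j=(N_j'-\tilde N_j)_+$ satisfies
\begin{equation}\label{changed}
\E|G_j|\leq CJ2^{-d}\,4^{-j}BS .
\end{equation}

Draw $\hat m$ from the conditional law of $m''$ given $(m',N'')$, using fresh randomness. Then $(m',\hat m,N'')$ has the same law as $(m',m'',N'')$. Also, $\tilde N$ is independent of $(\hat m,N'')$ given $m'$. Hence, given $(m',\hat m)$, the sequences $\tilde N$ and $N''$ are independent samples of $m^-$ and $\hat m$. These two designs use disjoint sets of indices $j$, so together they form a single design $m^0$ over $\lambda_0$. By (\ref{two costs}), $c_J(m^0)\leq BS$. Moreover,
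\begin{equation}\label{split}
Y(m')+Y(m'')\leq Y(m^0)+Y(m^+)+\sum_{j<k+d}2^jG_j .
\end{equation}

\smallskip
\emph{Step 4: the changed points.} Given $m'$, we have $G_j\leq N_j'\sim\Pi(m_j')$. Apply Lemma \ref{sparse} conditionally on $m'$, and shift by $j$. By H\"older's inequality, (\ref{two costs}) and (\ref{changed}), $2^jG_j$ is dominated by a design over $\lambda_0$ whose cost $c_J$ is at most
\begin{equation}\label{error}
C4^j(\E|G_j|)^{1/4}(\E|m_j'|)^{3/4}\leq C(J2^{-d})^{1/4}BS .
\end{equation}

\smallskip
\emph{Step 5: adding the pieces.} By (\ref{two stage}) and (\ref{split}),
\[
\sum_{j<J}2^jR_j\preceq B\Big(Y(m^0)+\sum_{k\leq j<l}2^jR_j+Y(m^+)+\sum_{j<k+d}2^jG_j\Big).
\]
Apply Lemma \ref{mix} with $Y(m^0)$ as the leading term. Take $J^{1/5}\leq2^{s}<2J^{1/5}$ for the $2d$ terms $2^jR_j$. Take $J^2\leq2^s<2J^2$ for the other terms, of which there are at most $J$. Then $p\leq CJ^{-1/10}$. By (\ref{buffer}), (\ref{high}) and (\ref{error}), the cost is at most
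\[
BS\left(1+CJ^{3/10}d/J+CJ^32^{-d/2}+CJ^4(J2^{-d})^{1/4}\right).
\]
So (\ref{induction}) holds with $(1+C_1J^{-1/10})B$ in place of $K(J)$. Neither $C_1$ nor $J_0$ depends on $K_0$ or $K_1$. Since $(3/2)^{1/10}>1.04$, the choice $K_1=25C_1$ gives $(1+C_1J^{-1/10})B\leq K(J)$. Finally, take $K_0$ large enough to cover the cases $J\leq J_0$.
\end{proof}

\subsection{Revealing the least influential coordinate first}

\begin{proposition}\label{conc}
Let $g:\R^I\to\R$ be $1$-Lipschitz for an unconditional seminorm satisfying $\|e_z\|\leq b$ for all $z$. Let $\delta$ have independent Bernoulli coordinates with mean $\lambda\in(0,1]^I$. Assume one of the following.
\begin{enumerate}
\item[(a)] $g$ is convex, $\lambda\leq1/2$ and $Y=\delta$.
\item[(b)] $Y=\delta u$, where $u$ is uniform on $[-1,1]^I$ and independent of $\delta$.
\end{enumerate}
Then
\[
\log\E e^{s(g(Y)-\E g(Y))}\leq Cs^2\Sigma_\lambda^2\qquad\text{for }|s|\leq1/b .
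\]
In particular $\Var\,g(Y)\leq C\Sigma_\lambda^2$, and for all $t>0$,
\[
\PP\{|g(Y)-\E g(Y)|>C(t\Sigma_\lambda+t^2b)\}\leq2e^{-t^2/2}.
\]
\end{proposition}

\begin{proof}
By mollification we may assume that $g$ is smooth. Put $a(z)=|\partial_zg(Y)|$. Since the seminorm is unconditional,
\begin{equation}\label{dual}
\sum_za(z)|y(z)|\leq\|y\|\qquad\text{for all }y\in\R^I .
\end{equation}
Fix $|s|\leq1/b$, and let $\QQ$ be the tilt of $\PP$ by $e^{sg(Y)}$. By Herbst's argument it suffices to show that $D(\QQ|\PP)\leq Cs^2\Sigma_\lambda^2$.

We reveal the coordinates of $Y$ one at a time. When the information revealed so far is $\G$, define the \emph{influence} of an unrevealed coordinate $z$ to be
\[
\alpha(z)=\lambda(z)^{-1}\,\E_\QQ\big(a(z)(\delta(z)+\lambda(z))\,\big|\,\G\big).
\]
The next coordinate revealed is one of least influence, with ties broken by a fixed order.

\smallskip
\emph{The entropy of one step.} Let $z$ be the next coordinate. For $y\in[-1,1]$, let $\varphi(y)$ be the $\PP$-expectation of $e^{sg(Y)}$ given $\G$, with $Y(z)$ set equal to $y$. Put $\bar\varphi=\E(e^{sg(Y)}|\G)$. The conditional law of $Y(z)$ under $\QQ$ has density $\varphi/\bar\varphi$ with respect to its law under $\PP$.

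In case (b), for every $y\in[-1,1]$,
\[
|\varphi(y)-\varphi(0)|\leq\int_{-1}^1|\varphi'|\leq\frac{2|s|}{\lambda(z)}\E\big(a(z)\delta(z)e^{sg(Y)}\,\big|\,\G\big)\leq2|s|\alpha(z)\bar\varphi .
\]
In case (a), let $g_0,g_1$ and $a_0,a_1$ be the values of $g(Y)$ and $a(z)$ when $Y(z)$ is set to $0$ and $1$. By convexity, $|g_1-g_0|\leq a_0+a_1$. Also $|s(g_1-g_0)|\leq1$. Therefore
\[
|e^{sg_1}-e^{sg_0}|\leq e|s|\left(a_1e^{sg_1}+a_0e^{sg_0}\right).
\]
Taking conditional expectations and using $1-\lambda(z)\geq1/2$, we get $|\varphi(1)-\varphi(0)|\leq2e|s|\alpha(z)\bar\varphi$.

Relative entropy is at most the variance of the density, and $\PP\{Y(z)\neq0\}=\lambda(z)$. So in both cases the conditional entropy of this step is at most
\begin{equation}\label{step}
30s^2\lambda(z)\alpha(z)^2 .
\end{equation}

\smallskip
\emph{Summing the steps.} For $j\in\mathbb{Z}$, consider the first moment at which every unrevealed coordinate has influence at least $2^j$. This holds vacuously once all coordinates are revealed. Let $\F_j$ be the information, and $U_j$ the set of unrevealed coordinates, at that moment. The sets $U_j$ decrease. They are empty for large $j$, because the influences are bounded.

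A coordinate outside $U_j$ had influence less than $2^j$ when it was revealed. Fix $j_0\in\mathbb{Z}$ and put
\[
S=\E_\QQ\sum_{j\geq j_0}4^j|\lambda1_{U_j}|,\qquad h=\sum_{j\geq j_0}2^j1_{U_j\setminus U_{j+1}} .
\]
By (\ref{step}) and the chain rule,
\begin{equation}\label{entropy}
D(\QQ|\PP)\leq30s^2\left(4^{j_0}|\lambda|+4S\right).
\end{equation}
On the other hand, every $z\in U_j$ has influence at least $2^j$ given $\F_j$, and $\sum_{j\geq j_0}2^j1_{U_j}\leq2h$. With (\ref{dual}) this gives
\begin{equation}\label{self}
S\leq\E_\QQ\sum_{j\geq j_0}2^j\sum_{z\in U_j}a(z)(\delta(z)+\lambda(z))\leq2\,\E_\QQ\|h\delta\|+2\,\E_\QQ\|h\lambda\| .
\end{equation}
For each fixed value of $h$, Jensen's inequality and the definition of $\Sigma_\lambda$ give $\|h\lambda\|\leq\Sigma_\lambda|\lambda h^2|^{1/2}$. Hence $\E_\QQ\|h\lambda\|\leq\Sigma_\lambda\sqrt S$.

For the other term, put $R_j=\frac18\delta1_{U_j\setminus U_{j+1}}$, which is $\F_{j+1}$-measurable. Changing one coordinate of $Y$ changes $e^{sg(Y)}$ by a factor of at most $e^2<8$. So under $\QQ$, given $\F_j$ and any of the other coordinates, $\delta(z)=1$ with probability at most $8\lambda(z)$ for each $z\in U_j$. Keep each unit of $\delta1_{U_j}$ independently with probability $1/8$. Coupling one coordinate at a time shows that, given $\F_j$, the thinned vector is stochastically smaller than an independent Bernoulli vector of mean $\lambda1_{U_j}$. By (\ref{factor}), $R_j\preceq\Pi(\lambda1_{U_j})$ conditionally on $\F_j$.

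We may therefore apply Proposition \ref{decoupling} under $\QQ$, with the indices translated by $j_0$. It gives $\E_\QQ\|h\delta\|\leq C\Sigma_\lambda\sqrt S$. Since $S$ is finite, (\ref{self}) yields $S\leq C\Sigma_\lambda^2$. Now let $j_0\to-\infty$ in (\ref{entropy}).
\end{proof}

\subsection{Proof of Theorem \protect\ref{main}}

Passing to a subclass does not increase $\Sigma$. Changing each function by at most $\epsilon$ changes $\Sigma$ by at most $\epsilon\sqrt n$. By approximation, we may thus assume that $\A$ and $T$ are finite and that every point of $T$ has positive probability. We may also assume that $\E a(\xi_1)=0$ for all $a$. Indeed, the means can be absorbed in $\psi$, and subtracting them replaces $b$ by $2b$ and adds at most $\sigma\leq\Sigma$ to $\Sigma$.

Extend the sample to an infinite i.i.d.\ sequence, and let $Z_k$ be the variable (\ref{Z}) with $k$ summands. Let $\nu$ be an independent Poisson variable of mean $n$. For i.i.d.\ pairs $(\xi_i,h_i)$ with $h_i\geq0$, the sequence $G(k)=\E\max_a\sum_{i\leq k}h_i|a(\xi_i)|$ is non-decreasing and subadditive. Hence
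\begin{equation}\label{poissonize}
cG(n)\leq\PP\{\nu\geq n\}G(n)\leq\E G(\nu)\leq\E\lceil\nu/n\rceil\,G(n)\leq2G(n).
\end{equation}

For an integer $L\geq2n$, let $I=T\times\{1,\dots,L\}$ and $\lambda(x,l)=n\PP\{\xi_1=x\}/L$. Put
\[
g(y)=\max_a\Big\{\sum_{x,l}a(x)y(x,l)-\psi(a)\Big\},\qquad\|y\|=\max_a\sum_{x,l}|a(x)y(x,l)| .
\]
Then $g$ is convex and $1$-Lipschitz, and $\|e_z\|\leq b$. Suppose that $h\geq0$ and $|\lambda h^2|\leq1$. Put $h_i=h(\xi_i,l_i)$, where the $l_i$ are independent uniform labels. These multipliers are admissible in (\ref{Sigma}). Since $\delta\preceq\Pi(\lambda)$, we have $\E\|h\delta\|\leq\E G(\nu)\leq2\Sigma$. Thus $\Sigma_\lambda\leq2\Sigma$.

As $L\to\infty$, $g(\delta)$ converges in law to $Z_\nu$ and stays bounded in $L_2$. Put $M=\E Z_\nu$ and $u=C(t\Sigma+t^2b)$. Proposition \ref{conc}(a) gives
\begin{equation}\label{poisson bound}
\Var Z_\nu\leq C\Sigma^2,\qquad\PP\{|Z_\nu-M|>u\}\leq2e^{-t^2/2}.
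\end{equation}

It remains to replace $\nu$ by $n$. Let $k\leq l\leq k+n$, and let $a^*$ attain the maximum in $Z_k$. Then
\begin{equation}\label{increment}
Z_l\geq Z_k+\sum_{k<i\leq l}a^*(\xi_i).
\end{equation}
Given $\xi_1,\dots,\xi_k$, the last sum has independent centered terms bounded by $b$, and variance at most $\sigma^2\leq\Sigma^2$. By Bernstein's inequality, $\PP\{Z_l<Z_k-u\}\leq e^{-t^2/2}$. Consequently
\begin{align*}
\PP\{Z_n>M+2u\}&\leq\PP\{Z_\nu>M+u\mid n\leq\nu\leq2n\}+e^{-t^2/2},\\
\PP\{Z_n<M-2u\}&\leq\PP\{Z_\nu<M-u\mid\nu\leq n\}+e^{-t^2/2}.
\end{align*}
Both conditioning events have probability at least $c$, so (\ref{poisson bound}) gives the tail bound. Using (\ref{increment}) on the same two events, we also get $\E(Z_n-M)_\pm^2\leq C\,\Var Z_\nu+2\sigma^2$. This gives the variance bound.

\subsection{Proof of Theorem \protect\ref{sets}}

Write $Z_\theta=\sup_a\sum_i\theta_ia(\xi_i)$. Theorem \ref{main}, applied to the sample $(\xi_i,\theta_i)$, gives $v\leq C\Sigma^2$.

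For the converse, fix $\theta$ with $p=\E\theta_1>0$, and put $r=np$. Thin $\theta$ further by keeping each unit with probability $s\in(0,1)$. Let $Z^s$ be the resulting supremum, and let $K$ be the number of points kept. Then $K$ is binomial with parameters $n$ and $sp$, and the law of $Z^s$ given $K$ does not depend on $s$. Hence
\[
\frac d{ds}\E Z^s=\frac{\mathrm{Cov}(Z^s,K)}{s(1-sp)}\leq\sqrt{\frac{vr}{s(1-s)}} .
\]
Integrating over $s$, we find that every thinning satisfies
\begin{equation}\label{sqrt}
\E Z_\theta\leq\pi\sqrt{vr}.
\end{equation}

We next improve this to
\begin{equation}\label{improved}
\E Z_\theta\leq C\min\left\{r,\ v^{4/7}r^{3/7}\right\}.
\end{equation}
The bound by $r$ is trivial. For the other we use only (\ref{sqrt}), which passes to subclasses. So we may assume that $\A$ and $T$ are finite. Let $\lambda(x)=n\PP\{\xi_1=x,\theta_1=1\}$, $N\sim\Pi(\lambda)$ and $\|y\|=\max_a|ay|$. Let $R=a^*N$, where $a^*$ attains $\|N\|$. Because $a^*$ is an indicator function,
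\[
\Gamma:=\E\|N\|=\E|R|=\E\|R\| .
\]
Every $\rho$ with $0\leq\rho\leq\lambda$ is the intensity of some thinning. By (\ref{poissonize}) and (\ref{sqrt}), a vector of law $\Pi(\rho)$ has expected norm at most $2\pi\sqrt{v|\rho|}$. For the design $m$ given by Lemma \ref{sparse}, the triangle and Cauchy--Schwarz inequalities now give
\[
\Gamma\leq\E\|Y(m)\|\leq2\pi\sum_j2^j\sqrt{v\,\E|m_j|}\leq C\sqrt{v\,c_0(m)}\leq Cv^{1/2}\Gamma^{1/8}r^{3/8}.
\]
Thus $\Gamma\leq Cv^{4/7}r^{3/7}$, and (\ref{improved}) follows from (\ref{poissonize}).

Finally, let $h$ be admissible in (\ref{Sigma}). Write $h_i=h^*(U_i)$, where $h^*$ is non-increasing, $U_i$ is uniform on $(0,1)$, and the pairs $(\xi_i,U_i)$ are i.i.d. Then $h^*(x)\leq(nx)^{-1/2}$. With $r_k=n2^{-k}$, this gives $h_i\leq\sum_{k\geq0}\sqrt{2/r_k}\,1_{\{U_i\leq2^{-k}\}}$. By (\ref{improved}),
\[
\E\sup_a\sum_ih_ia(\xi_i)\leq C\sum_{k\geq0}\min\left\{r_k^{1/2},\ v^{4/7}r_k^{-1/14}\right\}\leq C\sqrt v .
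\]

\subsection{Proof of Theorem \protect\ref{type2}}

For $b>0$, let $Z^b$ and $\Sigma^b$ be defined by the truncated functions $a^b=a1_{\{A\leq b\}}$, with the same penalties. For admissible $h$, symmetrization and the contraction principle \cite{LT} give
\[
\E\sup_a\sum_ih_i|a^b(\xi_i)|\leq\sup_a\E\sum_ih_i|a^b(\xi_i)|+4\,\E\sup_a\Big|\sum_i\varepsilon_ih_ia^b(\xi_i)\Big| .
\]
The first term on the right is at most $\sigma$, by the Cauchy--Schwarz inequality. For the second, use the definition of $\tau$ with $c_i=h_i1_{\{A(\xi_i)\leq b\}}$. We obtain
\begin{equation}\label{type bound}
\Sigma^b\leq\sigma+4\tau b .
\end{equation}
By Theorem \ref{main}, with probability at least $1-Ce^{-t^2/2}$,
\[
|Z^b-\M Z^b|\leq C\left(t\sigma+(\tau t+t^2)b\right).
\]
This proves (i). For (ii) and (iii) we combine it with the bound
\[
|Z-Z^b|\leq B:=\sum_iA(\xi_i)1_{\{A(\xi_i)>b\}} .
\]

In case (ii), take $b^q=2\log en$. Integration by parts gives
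\[
\E\, e^{A(\xi_1)^q/2}1_{\{A(\xi_1)>b\}}\leq4e^{-b^q/2}\leq2/n .
\]
Since $q\leq1$, we have $B^q\leq\sum_iA(\xi_i)^q1_{\{A(\xi_i)>b\}}$. Hence $\E e^{B^q/2}\leq e^2$, and so $\PP\{B>t^{2/q}\}\leq e^2e^{-t^2/2}$.

In case (iii), take $b=n^{1/q}$. Lemma \ref{jumps} gives $\PP\{B>C_qe^{t^2/(2q)}n^{1/q}\}\leq e^{-t^2/2}$. The term $t^2b$ is absorbed because $t^2\leq2qe^{t^2/(2q)}$.

\subsection{Proof of Theorem \protect\ref{power}}

As in \cite{Fr}, we write each $X_i$ as the image of a reference variable under a quantile transform. In place of a Gaussian we use
\[
\zeta=\sum_{k\geq0}2^k\delta_ku_k ,
\]
where $\delta_k$ is Bernoulli with mean $2^{-kq}$, $u_k$ is uniform on $[-1,1]$, and all these variables are independent. Let $K$ be the largest $k$ with $\delta_k=1$. Then
\[
|\zeta|\leq2^{K+1},\qquad\PP\{2^K>x\}\leq2x^{-q}\quad(x>0).
\]
By symmetry, $\PP\{\zeta>x\}\geq\frac12\PP\{2^k\delta_ku_k>x\}$ for every $k$. Choosing $2(1+x)\leq2^k<4(1+x)$ gives $\PP\{\zeta>x\}\geq c_q(1+x)^{-q}$ for $x\geq0$.

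Given $(\delta_k)$, the variable $\zeta$ has an even log-concave density. It is bounded by $1/2$ because $\delta_0=1$. So the density of $\zeta$ is even, non-increasing on $[0,\infty)$, and at the point $x$ is at most
\[
\min\left\{1/2,\ |x|^{-1}\PP\{|\zeta|>|x|/2\}\right\}\leq C_q(1+|x|)^{-1-q}.
\]
Let $F$ be the distribution function of $\zeta$. These two estimates and the hypothesis on $F_i^{-1}$ show that $\phi_i=F_i^{-1}\circ F$ is $C_q$-Lipschitz. We may assume that $X_i=\phi_i(\zeta_i)$, where the $\zeta_i=\sum_k2^k\delta(i,k)u(i,k)$ are independent copies of $\zeta$, with top indices $K_i$.

Put $b_i=\sup|\partial_if|$ and $\Lambda=Lip_q^\sharp(f)$. We may assume that every $b_i>0$. Let $I$ be the finite set of pairs $(i,k)$ with $k\geq0$ and $2^kb_i\leq\Lambda$, and put $\lambda(i,k)=2^{-kq}$. On $\R^I$ define
\[
g(y)=f\Big(\Big(\phi_i\Big(\sum_k2^ky(i,k)\Big)\Big)_{i=1}^n\Big),\qquad\|y\|=\sup_x\sum_{(i,k)\in I}2^k|y(i,k)|\,|\partial_if(x)| .
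\]
By the mean value theorem, $g$ is $C_q$-Lipschitz for this seminorm. Also $\|e_z\|\leq\Lambda$ for all $z\in I$.

We claim that $\Sigma_\lambda\leq\sqrt2\,\Sigma(f)$. Let $h\geq0$ with $|\lambda h^2|\leq1$. Among sums of real random variables with given marginal laws, the comonotone sum is the largest in the convex order \cite{MN}. Applying this for each $i$ in turn, we see that $\E\|h\delta\|$ does not decrease when $\delta(i,k)$ is replaced by $1_{\{W_i\geq2^k\}}$. That is,
\[
\E\|h\delta\|\leq\E\sup_x\sum_ih_iW_i|\partial_if(x)|,\qquad\text{where }\ h_i=\sum_{k:\,2^k\leq W_i}\frac{2^k}{W_i}h(i,k).
\]
By the Cauchy--Schwarz inequality, $h_i^2\leq2\sum_{k:\,2^k\leq W_i}h(i,k)^2$. So $\E\sum_ih_i^2\leq2$, which proves the claim.

Proposition \ref{conc}(b) now shows that with probability at least $1-2e^{-t^2/2}$,
\[
|g(\delta u)-\E g(\delta u)|\leq C_q\left(t\,\Sigma(f)+t^2\Lambda\right).
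\]
The terms with $(i,k)\notin I$ are controlled by the variables $A_i=b_i2^{K_i}$:
\[
|f(X)-g(\delta u)|\leq C_q\sum_iA_i1_{\{A_i>\Lambda\}} .
\]
By Lemma \ref{jumps}, this is at most $C_qe^{t^2/(2q)}\Lambda$ with probability at least $1-e^{-t^2/2}$. Adding the two bounds and using $t^2\leq2qe^{t^2/(2q)}$ completes the proof.

\begin{thebibliography}{99}

\bibitem{Ad} Adamczak, R.: A tail inequality for suprema of unbounded empirical processes with applications to Markov chains. Electron. J. Probab. 13, 1000--1034 (2008)

\bibitem{BCR} Barthe, F., Cattiaux, P., Roberto, C.: Concentration for independent random variables with heavy tails. Appl. Math. Res. Express (2), 39--60 (2005)

\bibitem{Bou} Bousquet, O.: A Bennett concentration inequality and its application to suprema of empirical processes. C. R. Math. Acad. Sci. Paris 334, 495--500 (2002)

\bibitem{CV} Cox, S., Veraar, M.: Vector-valued decoupling and the Burkholder--Davis--Gundy inequality. Illinois J. Math. 55, 343--375 (2011)

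\bibitem{EL} Einmahl, U., Li, D.: Characterization of LIL behavior in Banach space. Trans. Amer. Math. Soc. 360, 6677--6693 (2008)

\bibitem{Fe} Feng, S.: Variance bounds in product measures without exponential tails. arXiv:2601.15450

\bibitem{Fr} Fresen, D. J.: Variations and extensions of the Gaussian concentration inequality, Part II. arXiv:2203.12523

\bibitem{HMR} Houdr\'e, C., Marchal, P., Reynaud-Bouret, P.: Concentration for norms of infinitely divisible vectors with independent components. Bernoulli 14, 926--948 (2008)

\bibitem{KR} Klein, T., Rio, E.: Concentration around the mean for maxima of empirical processes. Ann. Probab. 33, 1060--1077 (2005)

\bibitem{LT} Ledoux, M., Talagrand, M.: Probability in Banach Spaces. Springer (1991)

\bibitem{MSWW} Ma, Y., Shen, S., Wang, X., Wu, L.: Transportation inequalities: from Poisson to Gibbs measures. Bernoulli 17, 155--169 (2011)

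\bibitem{Ma} Marton, K.: A simple proof of the blowing-up lemma. IEEE Trans. Inform. Theory 32, 445--446 (1986)

\bibitem{MP} Maurey, B., Pisier, G.: S\'eries de variables al\'eatoires vectorielles ind\'ependantes et propri\'et\'es g\'eom\'etriques des espaces de Banach. Studia Math. 58, 45--90 (1976)

\bibitem{MN} Meilijson, I., N\'adas, A.: Convex majorization with an application to the length of critical paths. J. Appl. Probab. 16, 671--677 (1979)

\bibitem{Mo} Montanari, A.: Estimating random variables from random sparse observations. Eur. Trans. Telecommun. 19, 385--403 (2008)

\bibitem{OSSS} O'Donnell, R., Saks, M., Schramm, O., Servedio, R.: Every decision tree has an influential variable. Proc. 46th IEEE FOCS, 31--39 (2005)

\bibitem{RT} Raghavendra, P., Tan, N.: Approximating CSPs with global cardinality constraints using SDP hierarchies. Proc. 23rd ACM--SIAM SODA, 373--387 (2012)

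\bibitem{Ru} Rudelson, M.: Random vectors in the isotropic position. J. Funct. Anal. 164, 60--72 (1999)

\bibitem{Tal} Talagrand, M.: New concentration inequalities in product spaces. Invent. Math. 126, 505--563 (1996)

\bibitem{VW} van der Vaart, A. W., Wellner, J. A.: Weak Convergence and Empirical Processes. Springer (1996)

\bibitem{Wu} Wu, L.: A new modified logarithmic Sobolev inequality for Poisson point processes and several applications. Probab. Theory Related Fields 118, 427--438 (2000)

\end{thebibliography}
\end{document}
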